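# Instance-Optimal Asymmetric Tensor PCA under Mild Over-Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Lin and Fang recover an asymmetric rank-one tensor of even order $k$ in one pass with $d^2$ memory, and need fewer samples when consecutive factors are aligned. We determine the optimal dependence on both alignment and memory. Give the pair of factors $v_i,v_j$ the weight $\max\{1,d\langle v_i,v_j\rangle^2\}$, and let $G_m$ be the largest product of the weights of $m$ disjoint pairs. For *every* Gram matrix of the factors and *every* memory size $d\le s\le d^2$, the one-pass sample complexity at constant signal-to-noise ratio is
$$\frac{d^k}{\max\{d\,G_{k/2-1},\ s\,G_{k/2-2}\}}$$
up to logarithmic factors. The algorithm does not know the Gram matrix, runs in linear time and has the minimax estimation error. The lower bound holds for algorithms that know the Gram matrix and have unlimited computation. For odd orders we obtain matching bounds at nearly linear memory.

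## 1 Introduction

Asymmetric Tensor PCA (ATPCA) asks for unit vectors $v_1,\dots,v_k\in\mathbb R^d$, given $N$ noisy copies of $\lambda v_1\otimes\cdots\otimes v_k$. Maximum likelihood needs $\lambda^2N$ of order $d$. Unfolding, which runs in polynomial time, needs order $d^{k/2}$ and stores about $d^{\lceil k/2\rceil}$ numbers [MR14, ZT15]. For $\lambda\asymp1$, Dudeja and Hsu [DH24] showed that the product of samples, passes and memory must be about $d^k$ in the worst case, and at least about $d^{\lceil(k+1)/2\rceil}$ when all factors coincide.

Ding, Lin and Fang [DLF26] gave a one-pass gradient method for even $k$ with $d^2$ parameters. Its sample threshold moves from $d^{k-2}$ to $d^{k/2}$ as the pairs $(v_1,v_2),(v_3,v_4),\dots$ become aligned. A final phase, which requires $\lambda^2N\gtrsim d^4$, gives squared error $\widetilde O(1/(\lambda\sqrt N))$. This leaves open whether the gain from alignment is the best possible, and whether it needs over-parameterization at all.

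We answer both questions. The main contributions are as follows.

- **Algorithm.** For every memory size $s\ge d$, we give a one-pass algorithm that adapts to all pairwise correlations (Theorem 4.1). At $s=d^2$ its sample bound is never worse than that of [DLF26], up to logarithms, and can be smaller by a factor $d^{k/2-2}$. Its squared error is $O(d/(\lambda^2N))$.
- **Theory.** For even $k$ and $d\le s\le d^2$, we prove a matching lower bound separately for each Gram matrix (Theorem 4.2). In this range, extra memory helps exactly when $s$ exceeds $d\,G_{k/2-1}/G_{k/2-2}$, up to logarithms.

**Notations.** We write $k$ for the tensor order, which is $\overline k$ in [DLF26], and $h=\lfloor k/2\rfloor$. The order is fixed, and $c,C>0$ depend only on $k$ unless stated otherwise. The norm $\|\cdot\|$ is Euclidean, also for tensors. For $A\subseteq[k]$, put $v_A=\bigotimes_{i\in A}v_i$, and let $V=v_{[k]}$. Factors of a tensor product are always placed in their own modes. We write $\mathrm{Cor}(u,u')$ for the inner product after the shorter vector is padded with zeros.

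## 2 Problem Setup

### 2.1 Problem Formulation

We observe independent tensors
$$\mathbf T^{(t)}=\lambda V+\mathbf E^{(t)},\qquad t\in[N],$$
with unit factors $v_i\in\mathbb R^{d_i}$. Put $d=\max_id_i\ge2$, $d_A=\prod_{i\in A}d_i$ and $D=d_{[k]}$. The goal is to output unit vectors $\widehat v_i$ with small loss $\mathcal L(\widehat v_i,v_i)=\min_\pm\|\widehat v_i\pm v_i\|^2$.

### 2.2 Model Assumptions

The upper bound uses the noise condition of [DLF26].

**Assumption 2.1.** For all $t$ and all tensors $u$, we have $\mathbb E\exp\langle u,\mathbf E^{(t)}\rangle\le\exp(\|u\|^2/2)$.

The lower bound already holds in the following special case.

**Assumption 2.2.** All $d_i$ equal $d$, and the noise entries are independent $\mathcal N(0,1)$ variables.

### 2.3 Algorithm Constraints

**Definition 2.3.** A *protocol* records messages $y_t=\psi_t(y_{<t},\mathbf T^{(t)})$ and outputs a function of $y_1,\dots,y_N$. It may use independent random coins. It is

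- an *$S$-bit protocol* if each $\psi_t(y_{<t},\cdot)$ takes at most $2^S$ values;
- an *$S$-measurement protocol* if each $\psi_t(y_{<t},\cdot)$ is linear of rank at most $S$.

A one-pass algorithm with $S$ bits of state, as in [DH24, DLF26], is an $S$-bit protocol whose messages are its states. An algorithm that calls the gradient oracle of [DLF26] once per sample, on a model with $S$ parameters, is an $S$-measurement protocol.

## 3 Algorithm

### 3.1 Sketched Alternating Updates

**Batches.** Let $\mathcal Q$ be a linear map of operator norm at most one into $\mathbb R^p$, where $p\le s$. A *batch* of $\mathcal Q\mathbf T$ is $n^{-1/2}\sum_t\mathcal Q\mathbf T^{(t)}$, summed over $n$ fresh samples. Each coordinate of each summand is rounded to a multiple of $(Ns)^{-1/2}$. We write the result as
$$\kappa\,\mathcal QV+z,\qquad \kappa=\lambda\sqrt n. \tag{1}$$
A *normalized batch* is this vector divided by its norm, or any unit vector if it is zero.

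**Sketches.** For $p\le d_A$, the random map $\mathrm{Sk}(A,p):\mathbb R^{d_A}\to\mathbb R^p$ is defined as follows. Multiply entrywise by $\bigotimes_{i\in A}\sigma_i$, where the $\sigma_i$ are independent uniform sign vectors. Sum the coordinates within $p$ fixed buckets of size at most $\lceil d_A/p\rceil$, and divide by $\lceil d_A/p\rceil^{1/2}$. Storing this map takes $O(d)$ bits.

**Probes.** A *probe* for a set $F$ of modes is a tensor $J$ on those modes with $\|J\|\le1$. Its *strength* is $\langle J,v_F\rangle^2$. A *pair probe* for $\{i,j\}$ is, with equal probability, the zero-padded identity matrix scaled to unit norm or $\mathrm{Sk}(\{i,j\},1)$.

> **Algorithm 1: Extract$(A,B)$.** The sets $A,B$ are disjoint and nonempty, and are named so that $d_A\le d_B$. All other modes carry probes. Contracting a sample with those probes gives a $d_A\times d_B$ matrix $T$.
>
> 1. Set $p=\min\{s,d_A\}$ and $q=\min\{s,d_B\}$. Draw $P=\mathrm{Sk}(A,p)$, $Q=\mathrm{Sk}(B,q)$ and a uniform $x_0\in\{\pm p^{-1/2}\}^p$.
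> 2. For $t=0,\dots,t^*=\lceil\log_2\sqrt p\rceil$, let $w_t$ be a normalized batch of $QT^\top P^\top x_t$, and then let $x_{t+1}$ be a normalized batch of $PTQ^\top w_t$.
> 3. Pick $i\in A$. Let $\widehat v_i$ be a normalized batch of $TQ^\top w_{t^*}$, with the modes in $A\setminus\{i\}$ contracted by a fresh $\mathrm{Sk}(A\setminus\{i\},1)$. Call $i$ *resolved*, with probe $\widehat v_i$.
> 4. If $A=\{i\}$ and $B=\{j\}$, call $j$ *pending*, with probe $Q^\top w_{t^*}$.

### 3.2 Multi-Phase Recovery

A *plan* $(M,A,B)$ is a partition of $[k]$ into a collection $M$ of pairs and two nonempty sets $A,B$. The number of plans depends only on $k$.

> **Algorithm 2.** Run $R=\lceil C\log(1/\delta)\rceil$ trials of steps 1–3. A trial uses $O(\log d)$ batches. Choose $n\asymp N/(R\log d)$ so that all trials together use at most $N/2$ samples.
>
> 1. **Phase I.** Draw a uniform plan $(M,A,B)$ and pair probes for $M$. Call Extract$(A,B)$. If no mode becomes pending, delete the resolved mode from its set and repeat. Whenever a deletion empties one set, first split the other into two nonempty sets.
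> 2. **Phase II.** For each $\{i,j\}\in M$ in turn, call Extract$(\{i\},\{j\})$, and then call Extract on the two pending modes. At the end, resolve the one pending mode by a normalized batch with all other modes contracted.
> 3. **Selection.** Score the trial by the absolute value of a batch of $\langle\mathbf T,\bigotimes_i\widehat v_i\rangle$. Keep the best trial so far.
> 4. **Phase III.** For each $i$, contract the other modes with the selected vectors, and output a normalized batch of size $\lfloor N/(2k)\rfloor$.

The algorithm uses no information about the factors. It needs an upper bound on $\lambda$ only to set its word length.

## 4 Main Results

### 4.1 Effective Signal Strength Quantities

Define
$$g_{ij}=\max\{1,\sqrt{d_id_j}\,\mathrm{Cor}(v_i,v_j)^2\},\qquad \omega_{ij}=\frac{g_{ij}}{d_id_j}\le\frac1{\sqrt{d_id_j}}.$$
The quantity $\gamma_m^2$ of [DLF26], with its correlation taken in absolute value, has the order of $\omega_{2m-1,2m}$. With $\phi(x)=x/\sqrt{\min\{s,x\}}$, put
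$$\mathcal C_s=\min_{(M,A,B)}\frac{\phi(d_A)\,\phi(d_B)}{\prod_{\{i,j\}\in M}\omega_{ij}}.$$

For equal dimensions and $0\le m\le h$, let $G_m$ be the maximum of $\prod_{\{i,j\}\in M}g_{ij}$ over matchings $M$ of $m$ pairs. If also $k=2h$, the plans with $|A|=|B|$ give
$$\mathcal C_s\le\frac{d^k}{\Psi(s)},\qquad \Psi(s)=\max_{0\le m<h}G_m\min\{s,d^{h-m}\}. \tag{2}$$
The sequence $G_m$ is nondecreasing and $G_m\le d^m$. Hence $\Psi(s)\le d^h$, and for $k\ge4$,
$$\Psi(s)=\max\{dG_{h-1},\,sG_{h-2}\}\qquad(d\le s\le d^2). \tag{3}$$

### 4.2 Signal Recovery Guarantees

**Theorem 4.1 (Upper Bound).** Let $k\ge3$, let $s\ge d$ be an integer, and let $\delta\in(0,1/2)$. Suppose that Assumption 2.1 holds and
$$N\ge C\log d\,\log\frac1\delta\left(1+\frac{\mathcal C_s+d+\log(1/\delta)}{\lambda^2}\right).$$
Then, with probability at least $1-\delta$, Algorithm 2 outputs vectors with
$$\mathcal L(\widehat v_i,v_i)\le C\,\frac{d_i+\log(1/\delta)}{\lambda^2N}\qquad\text{for all }i\in[k].$$
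It is an $s$-measurement protocol. It makes one pass, stores $O(s\log(Nd(1+\lambda)/\delta))$ bits, and uses $O(D)$ arithmetic operations per sample.

**Theorem 4.2 (Lower Bound for Every Gram Matrix).** Let $k=2h\ge4$, $\delta\in(0,1)$ and $\Lambda\ge1$. There are $c,d_0>0$, depending only on $k,\delta,\Lambda$, with the following property under Assumption 2.2.

Let $d\ge d_0$ and $S\ge1$. Fix any unit vectors $a_1,\dots,a_k\in\mathbb R^d$, and let $v_i=Oa_i$ with $O$ uniform in $SO(d)$. Consider an $S$-bit protocol with $\lambda\le\Lambda$, or an $S$-measurement protocol with any $\lambda>0$. The protocol may depend on the $a_i$ and on $\lambda$. If
$$\lambda^2N\le\frac{c\,d^k}{\max\{dG_{h-1},\,SG_{h-2}\}},$$
then $\max_i|\langle\widehat v_i,v_i\rangle|\le\delta$ with probability at least $1-\delta$.

By (2) and (3), the two theorems match.

**Corollary 4.3.** Let $k=2h\ge4$, $d\le s\le d^2$ and $\lambda\le d^{k/4}$, with $d$ large and under Assumption 2.2. Fix a Gram matrix. Let $N^*$ be the least sample size at which some $s$-measurement protocol has all losses at most $1/2$ with probability at least $3/4$, on all factors with that Gram matrix. Then
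$$c\,\frac{d^k}{\Psi(s)}\le\lambda^2N^*\le C\,\frac{d^k\log d}{\Psi(s)}.$$
For $\lambda\asymp1$, the same holds for arbitrary one-pass algorithms with $Cs\log d$ bits, with the left side divided by $\log d$.

**Comparison with the earlier bound.** Write $g_m=g_{2m-1,2m}$. For equal dimensions, and leaving aside the $d^4$ cost of its last phase, the threshold of [DLF26] is
$$\widetilde O\Big(d^{k-2}\min\Big\{1,\ \frac{\max_mg_m^2}{\prod_mg_m}\Big\}\Big).$$
At the same memory ours is $\widetilde O(d^{k-2}/G_{h-2})$. This is no larger, since one may match any $h-2$ of the consecutive pairs. The table lists thresholds for $\lambda^2N$ without logarithms. Every entry in its last two columns is optimal.

| Factors | [DLF26], $s=d^2$ | Here, $s=d$ | Here, $s=d^2$ |
|---|---|---|---|
| Orthogonal | $d^{k-2}$ | $d^{k-1}$ | $d^{k-2}$ |
| $v_1=v_2$, otherwise orthogonal, $k\ge6$ | $d^{k-2}$ | $d^{k-2}$ | $d^{k-3}$ |
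| $v_i=v_{i+h}$, otherwise orthogonal | $d^{k-2}$ | $d^{k/2}$ | $d^{k/2}$ |
| All correlations $\rho\ge d^{-1/2}$ | $d^{k/2}\rho^{4-k}$ | $d^{k/2}\rho^{2-k}$ | $d^{k/2}\rho^{4-k}$ |

For unequal dimensions and $s=\max_md_{2m-1}d_{2m}$, take two consecutive pairs as $A,B$ and the others as $M$. This gives $\mathcal C_s\lesssim\max_m(d_{2m-1}d_{2m}\gamma_m^4)\prod_m\gamma_m^{-2}$, which is the guarantee for the first cycle alone in [DLF26].

**When over-parameterization helps.** Up to logarithms, the sample complexity is constant for $d\le s\le dG_{h-1}/G_{h-2}$. It then falls like $1/s$ until $s=d^2$. Adaptivity itself needs only nearly linear memory.

**Convergence rate.** The rate $d/(\lambda^2N)$ is the minimax rate even when the other factors are known. In [DLF26] the rate is $\widetilde O(1/(\lambda\sqrt{\delta N}))$ for $\lambda^2N\gtrsim d^4$. In that range ours is smaller by a factor of order at least $d$.

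**Scope.** We do not claim optimality for $s>d^2$, and without a limit on computation it eventually fails. For identical factors and $s=d^4$, one can contract $h-2$ pairs, store the average and apply maximum likelihood. This needs only about $d^{h-1}/\lambda^2$ samples. Our lower bounds concern one pass only.

## 5 Proof Sketch

**Upper bound.** Contracting a pair multiplies the squared signal by about $\omega_{ij}$. Sketching the other modes gives a $p\times q$ spiked matrix, on which alternating updates succeed at squared signal $\sqrt{pq}$. The resulting iterate reveals one factor, and the later problems are no harder.

**Lower bound.** The messages can carry up to order $d$ bits about the factors, so it is not enough to show that their total information is small. We use a surrogate experiment instead. Before each sample, we replace $V$ by an affine function of the matrices $v_iv_j^\top$, fitted to the current posterior.

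The surrogate can be simulated from spiked matrices with total squared signal of order $\lambda^2NG_{h-1}/d^{k-2}$. While this is below $cd$, the posterior satisfies a Poincaré inequality with high probability, whatever the messages are. This gives the term $dG_{h-1}$.

The Poincaré inequality shows that the discarded part of $V$ has variance $O(G_{h-2}/d^k)$ in every direction. A message sees only $O(S)$ times this amount, which gives the term $SG_{h-2}$.

Learning could increase the effective alignment and spoil both estimates. Log-concavity of $G_m$ rules this out.

# Appendix

## A Organization

Section B discusses earlier work, and Section C states the odd-order result. Section D states the technical lemmas. Sections E, F and G prove the upper bound, the lower bound and the odd case. Section H proves the technical lemmas, and Section I lists the published facts that we use.

## B Related Work

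**Tensor PCA algorithms.** The closest work is [DLF26], which builds on [DGLF25]. Our pair probes are the two parts of its initialization. Partial traces were used in [HSSS16, ADGM17, BCR20], and our first step for odd orders is the initialization of the latter two. Dudeja and Hsu [DH21] applied partial traces to tensors in which some factors are exactly equal, and proved statistical query bounds for that model. Algorithm 1 combines unfolding [MR14, ZT15], the streaming power method [MCJ13, HP14] and a sign sketch in the style of [Pag13].

**Memory lower bounds.** The bounds of [DH24] allow several passes. They concern the symmetric and the worst-case asymmetric problems. Recent streaming bounds for other planted models appear in [GHPS26, PGV+26]. We know of no earlier lower bound that matches an algorithm for each Gram matrix.

**Techniques.** Lemma D.6 is in the spirit of the bounds on the information in one message in [BHO20, ACST20, DH24]. Lemma D.5 follows the iteration of Adamczak and Wolff [AW15]. Curvature was used for spherical spin glasses at high temperature in [GJ19]. Lemma D.7 combines this idea with the standard fact that independent inputs remain independent given a transcript.

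## C Extension

**Theorem C.1.** Let $k=2h+1\ge3$, and let all dimensions equal $d$.

1. For $s=d$, a variant of Algorithm 2 satisfies Theorem 4.1 with $\mathcal C_s$ replaced by $d^{k-1}/\sqrt{G_{h-1}G_h}$.
2. For $S\ge d$, Theorem 4.2 holds with the sample condition $\lambda^2N\le c\,d^k/(S\sqrt{G_{h-1}G_h})$.

Thus, at nearly linear memory, the sample complexity is determined up to logarithms for every order and every Gram matrix.

## D Supplementary Setup and Technical Lemmas

**Lemma D.1 (Matchings).** For equal dimensions, $G_m\le G_{m+1}\le dG_m$ and $G_{m-1}G_{m+1}\le G_m^2$. Moreover, there are optimal matchings of sizes $h$ and $h-1$ such that the first covers every mode covered by the second.

**Lemma D.2 (Sketches).** The map $P=\mathrm{Sk}(A,p)$ has operator norm at most one. For each unit $u$, we have $\|Pu\|^2\ge p/(4d_A)$ with probability at least $9^{-k}/4$.

**Lemma D.3 (Batches).** Conditionally on the past, the error $z\in\mathbb R^p$ in (1) satisfies, for each unit $u$ and each $x\ge0$,
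$$\mathbb P(|\langle u,z\rangle|>1+x)\le2e^{-x^2/2},\qquad \mathbb P(\|z\|>5\sqrt p+2x)\le e^{-x^2/2}. \tag{4}$$
Put $c_0=1/13$. If $Y=\mu u+z$ and $|\mu|\ge\beta\ge4$, then with probability at least $1-3e^{-\beta^2/32}$,
$$|\langle Y,u\rangle|/\|Y\|\ge c_0\min\{1,\beta/\sqrt p\}. \tag{5}$$

The remaining lemmas serve the lower bound. Let $\pi$ be the law of $v=(Oa_1,\dots,Oa_k)$, and let $d$ be large in terms of $k$. We say that a law $\nu$ on $k$-tuples of unit vectors satisfies (P) if
$$\mathrm{Var}_\nu f\le\frac{10k}{d}\,\mathbb E_\nu\|\nabla f\|^2\quad\text{for all polynomials $f$ on }(\mathbb R^d)^k. \tag{P}$$

**Lemma D.4 (Prior Moments).** If $|B|$ is odd, then $\mathbb E_\pi v_B=0$. If $|B|=2m$, then $\|\mathbb E_\pi v_B\|^2\le2\,k!\,G_md^{-2m}$.

**Lemma D.5 (Mean Derivatives).** Let $\nu$ satisfy (P), and let $f$ be affine in each $v_i$ separately. Write $\partial_Af$ for the tensor obtained by differentiating once in each $v_i$ with $i\in A$. Then
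$$\|f\|_{L^4(\nu)}^2\le C\sum_{A\subseteq[k]}d^{-|A|}\,\|\mathbb E_\nu\partial_Af\|^2.$$

For a vector $\theta$, let $e_\theta(z)=\exp(\langle\theta,z\rangle-\|\theta\|^2/2)$. For standard Gaussian $Z$ and real $p$,
$$\mathbb E\,e_\theta(Z)^p=\exp\big(p(p-1)\|\theta\|^2/2\big). \tag{6}$$

**Lemma D.6 (One Message).** Let $Z$ be standard Gaussian and $y=\psi(Z)$. Suppose that $\psi$ takes at most $2^S$ values or is affine of rank at most $S$, where $S\ge1$. Let $\theta$ be a random vector independent of $Z$, with $\|\theta\|\le\Lambda'$ and $\|\langle u,\theta\rangle\|_{L^4}\le\sigma\|u\|$ for all $u$. Let $\ell=\mathbb E[e_\theta(Z)\mid\theta,y]$, the likelihood ratio of $\psi(Z+\theta)$ to $\psi(Z)$ given $\theta$. Then
$$\|\ell-1\|_{L^3}^2\le C(\Lambda')\,S\sigma^2.$$

**Lemma D.7 (Posterior Curvature).** Let $r\in\{1,2\}$ and $W(v)=(v_A)_{|A|=r}$. Draw $v\sim\pi$, and let $X_t=\sqrt b\,W(v)+Z_t'$ for $t\in[N]$, with independent standard Gaussian $Z'_t$. Suppose that $y_t$ is drawn from a density $q_t(\cdot\mid y_{<t},X_t)$ with respect to a measure depending only on $y_{<t}$.

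There is $c_1=c_1(k)>0$ such that, if $b\le c_1$ and $Nb\le c_1d$, then the law of $v$ given $y_1,\dots,y_N$ satisfies (P) with probability at least $1-e^{-d/100}$.

## E Proof of the Upper Bound

### E.1 Proof Outline

By the choice of $n$, the hypothesis of Theorem 4.1 gives
$$\kappa^2\ge C_1\big(\mathcal C_s+d+\log(1/\delta)\big), \tag{7}$$
where $C_1$ is as large a constant as we need. We first analyze one call of Extract, and then one trial.

**Lemma E.1.** Let $\tau^2$ be the product of the strengths of the probes outside $A\cup B$. There is an absolute constant $C_0$ such that, if $\kappa^2\tau^2\ge C_0\phi(d_A)\phi(d_B)$, the following holds with probability at least $c$. The mode resolved by Extract$(A,B)$ has strength at least $c_0^2$, and a mode $j$ that it makes pending has strength at least $c_0^2d_j^{-1/2}$.

**Lemma E.2.** Under (7), with probability at least $c$, a trial gives $|\langle\widehat v_i,v_i\rangle|\ge c_0$ for all $i$.

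In both lemmas, $c$ does not depend on $C_1$.

### E.2 Proof Details

*Proof of Lemma E.1.* Take $C_0=16L^2$, with $L$ a large absolute constant. By Lemma D.2, with probability at least $c$ we have
$$\|Pv_A\|^2\ge\frac p{4d_A},\qquad \|Qv_B\|^2\ge\frac q{4d_B},\qquad \langle x_0,\bar x\rangle^2\ge\frac1{4p},$$
and the sketch in step 3 has strength at least $d_i/(4d_A)$. Here $\bar x$ and $\bar w$ denote the normalizations of $Pv_A$ and $Qv_B$. Condition on these events.

In a batch, the matrix $PTQ^\top$ has signal $\pm\mu\,\bar x\bar w^\top$. Since $\phi(d_A)\phi(d_B)=d_Ad_B/\sqrt{pq}$,
$$\mu^2\ge\frac{\kappa^2\tau^2pq}{16d_Ad_B}\ge L^2\sqrt{pq}.$$

Put $\alpha_t=c_0\min\{2^t,\sqrt p\}$. We show by induction that $\sqrt p\,|\langle x_t,\bar x\rangle|\ge\alpha_t$, which holds at $t=0$. Applying (5) with $\beta=L\alpha_t(q/p)^{1/4}$ gives
$$|\langle w_t,\bar w\rangle|\ge c_0\min\{1,L\alpha_t(pq)^{-1/4}\}. \tag{8}$$
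Since $\alpha_t\le\sqrt p\le(pq)^{1/4}$, the next batch has signal at least $\beta=c_0L\alpha_t$. So (5) gives
$$\sqrt p\,|\langle x_{t+1},\bar x\rangle|\ge\min\{c_0\sqrt p,\ c_0^2L\alpha_t\}\ge\alpha_{t+1}.$$
For $t\le t^*$, both values of $\beta$ are at least $c_0^2L2^{t-1}$. The failure probabilities therefore sum to less than $1/4$ when $L$ is large.

At $t=t^*$, inequality (8) gives $\langle w_{t^*},\bar w\rangle^2\ge c_0^2\sqrt{p/q}$. If $B=\{j\}$, then $q=d_j$ and $Q$ is orthogonal, which proves the claim about pending modes. The squared signal in step 3 is at least
$$\kappa^2\tau^2\cdot\frac q{4d_B}\cdot c_0^2\sqrt{\frac pq}\cdot\frac{d_i}{4d_A}\ge c_0^2L^2d_i.$$
A last application of (5), which fails with probability at most $1/4$, proves the claim about the resolved mode. ∎

*Proof of Lemma E.2.* By Lemma D.2, with probability at least $c$ the plan attains $\mathcal C_s$ and each pair probe has strength at least $\omega_{ij}/4$. There are $k-1$ calls of Extract. We check the hypothesis of Lemma E.1 for each call, given that the earlier calls succeeded.

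*Phase I.* Here $\tau^2\ge c\prod_M\omega_{ij}$. The function $\phi$ is increasing. Also $\phi(x)\phi(x')\le\phi(xx')$ for $x,x'\ge1$, because $\min\{s,xx'\}\le\min\{s,x\}\min\{s,x'\}$. So neither deleting nor splitting increases $\phi(d_A)\phi(d_B)$, and (7) suffices.

*Phase II.* Assign weight $1$ to a resolved mode, $d_j^{-1/2}$ to a pending mode $j$, and $\omega_{ij}$ to an unprocessed pair. Each probe has strength at least $c_0^2$ times its weight. Let $\Omega$ be the product of all weights.

At the start $\Omega\ge1/\mathcal C_s$, since the original plan has $\phi(d_A)\phi(d_B)\ge\sqrt{d_j}$ for the pending mode $j$. A call on modes $i,j$ removes weights whose product is at most $(d_id_j)^{-1/2}$. It inserts weights whose product is at least that. Hence $\Omega$ never decreases, and in each call
$$\kappa^2\tau^2\ge c\,\kappa^2\Omega\sqrt{d_id_j}\ge cC_1\,\phi(d_i)\phi(d_j).$$
The batch for the last mode has squared signal at least $c\kappa^2\ge cC_1d$, so (5) applies to it too. ∎

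*Proof of Theorem 4.1.* By Lemma E.2, some trial succeeds except with probability $\delta/4$. By (4) and (7), except with probability $\delta/4$, every score is within $\kappa c_0^k/4$ of $\kappa\prod_i|\langle\widehat v_i,v_i\rangle|$. The selected trial then has $\prod_i|\langle\widehat v_i,v_i\rangle|\ge c_0^k/2$.

The Phase III batch for mode $i$ is thus $\mu v_i+z$ with $|\mu|\ge c\lambda\sqrt N$. Its normalization is within $2\|z\|/|\mu|$ of $\pm v_i$. By (4), the error bound holds for all $i$ except with probability $\delta/4$.

For the resources we may assume $s\le D$. Except with probability $\delta/4$, all the at most $Ns$ measured numbers have magnitude at most $\lambda+\sqrt{2\log(8Ns/\delta)}$. In units of the rounding grid, each running sum is then an integer of $O(\log(Nd(1+\lambda)/\delta))$ bits. We store $O(s)$ such integers and normalize vectors only when they are used. Each entry of a sample contributes to one coordinate of one batch, which gives the running time. ∎

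## F Proof of the Lower Bound

### F.1 Proof Outline

We treat both parities together. Let $r=2$ for even $k$ and $r=1$ for odd $k$. Define $\Gamma_n$ for $0\le n\le2h$ by
$$\Gamma_{2m}=G_m,\qquad \Gamma_{2m+1}=\sqrt{G_mG_{m+1}}.$$
By Lemma D.1, this sequence is nondecreasing and log-concave, and $\Gamma_n\le d^{n/2}$. In particular,
$$\frac{\Gamma_{k-r}}{\Gamma_{k-2r}}\le\frac{\Gamma_n}{\Gamma_{n-r}}\qquad(r\le n\le k-r). \tag{9}$$

**Proposition F.1.** For every $k\ge3$, the conclusion of Theorem 4.2 holds if
$$\lambda^2N\max\{d^{r-1}\Gamma_{k-r},\ S\,\Gamma_{k-2r}\}\le\varepsilon d^k, \tag{10}$$
where $\varepsilon$ is small and $d$ is large in terms of $k,\delta,\Lambda$.

For even $k$ this is Theorem 4.2.

By fixing the coins, we may take the protocol to be deterministic. We may also assume $\lambda\le\Lambda$ for measurement protocols. Indeed, with $J=\lceil\lambda^2\rceil$, a sample has the law of $J^{-1/2}$ times the sum of $J$ samples of strength $\lambda/\sqrt J$. Applying the same linear map to each of these simulates the protocol and preserves $\lambda^2N$. In this section, $C$ may depend on $k$ and $\Lambda$, but not on $\varepsilon$.

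**Regular laws.** For a law $\nu$, write $m_B=\mathbb E_\nu v_B$, and put $K=8\,k!$. Call $\nu$ *regular* if it satisfies (P) and
$$\|m_B\|^2\le K\,\Gamma_{|B|}\,d^{-|B|}\qquad\text{for all }|B|\le k-r. \tag{M}$$
With $W(v)=(v_A)_{|A|=r}$, define a linear map $\Phi_\nu$ and an approximation of $V$ by
$$\Phi_\nu w=\sum_{|A|=r}m_{[k]\setminus A}\otimes w_A,\qquad \widetilde V_\nu(v)=m_{[k]}+\Phi_\nu\big(W(v)-\mathbb E_\nu W\big).$$
Since $\|m_B\|\le1$, we always have $\|\widetilde V_\nu\|\le C$.

**The surrogate experiment.** We define a law $\widetilde{\mathbb P}$ of $(v,y_1,\dots,y_N)$ recursively. Draw $v\sim\pi$. Let $\nu_{t-1}$ be the law of $v$ given $y_{<t}$ under $\widetilde{\mathbb P}$. If $\nu_{t-1}$ is regular, set
$$y_t=\psi_t\big(y_{<t},\ \lambda\widetilde V_{\nu_{t-1}}(v)+Z_t\big),$$
with fresh standard Gaussian $Z_t$. Otherwise *halt*, by setting $y_t=\bot$. Halting freezes the posterior. So if $\nu_N$ is regular, no halt has occurred.

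Let $\mathbb P$ be defined in the same way, with $V$ in place of $\widetilde V_{\nu_{t-1}}$ and with the same halting rule as a function of the transcript. Until it halts, $\mathbb P$ is the true experiment.

When $r=2$, both $\pi$ and $W$ are invariant under $v\mapsto-v$. Hence so is every $\nu_t$, and its odd moments vanish.

**Lemma F.2.** Let $\nu=\nu_t$ be regular, let $u$ be a unit tensor, and let $|B|$ be a positive multiple of $r$. Then
$$\|\langle u,v_B-m_B\rangle\|_{L^4(\nu)}^2\le C\,\Gamma_{|B|-r}\,d^{-|B|}, \tag{11}$$
$$\|\langle u,V-\widetilde V_\nu\rangle\|_{L^4(\nu)}^2\le C\,\Gamma_{k-2r}\,d^{-k}, \tag{12}$$
$$\|\langle u,\widetilde V_\nu-m_{[k]}\rangle\|_{L^4(\nu)}^2\le C\,\Gamma_{k-r}\,d^{-k}. \tag{13}$$

**Lemma F.3.** Under (10), $\widetilde{\mathbb P}(\nu_N\text{ is not regular})\le C\varepsilon+e^{-d/100}$.

**Lemma F.4.** Under (10), the total variation distance between $\mathbb P$ and $\widetilde{\mathbb P}$ is at most $C\varepsilon^{1/3}$.

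### F.2 Proof Details

*Proof of Lemma F.2.* Apply Lemma D.5 to $f=\langle u,v_B-m_B\rangle$. Its mean is zero, and $\|\mathbb E_\nu\partial_Af\|\le\|m_{B\setminus A}\|$ for nonempty $A\subseteq B$. When $r=2$, the terms with odd $|A|$ vanish. So only terms with $|A|\ge r$ remain, and (M) and the monotonicity of $\Gamma$ give (11).

Now let $f=\langle u,V-\widetilde V_\nu\rangle$, which also has mean zero. For $|A|=r$, both $\mathbb E_\nu\partial_A\langle u,V\rangle$ and $\partial_A\langle u,\widetilde V_\nu\rangle$ equal the contraction of $u$ with $m_{[k]\setminus A}$, so they cancel. When $r=2$, derivatives of odd order have mean zero by symmetry. Only terms with $|A|\ge2r$ remain, and these satisfy $\|\mathbb E_\nu\partial_Af\|\le\|m_{[k]\setminus A}\|$. This gives (12).

Finally, (13) follows from (12) and from (11) with $B=[k]$. ∎

*Proof of Lemma F.3.*

**Step 1: the Poincaré inequality.** Put
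$$b=2\binom kr K\lambda^2\,\Gamma_{k-r}\,d^{r-k}.$$
By (10), $Nb\le C\varepsilon d$. Since $k-r\ge2$, also $b\le Cd^{-(k-r)/2}\le C/d$.

For regular $\nu$, condition (M) shows that $U=\lambda\Phi_\nu/\sqrt b$ has squared operator norm at most $1/2$. Put $\Sigma=(I-UU^\top)^{1/2}$, so that $\|\Sigma^{-1}\|_{\rm op}\le\sqrt2$. Let $X=\sqrt b\,W(v)+Z'$, and let $Z',Z''$ be independent standard Gaussians. Comparing means and covariances given $v$, we find
$$\lambda\widetilde V_\nu(v)+Z\ \overset{d}{=}\ \lambda(m_{[k]}-\Phi_\nu\mathbb E_\nu W)+UX+\Sigma Z''. \tag{14}$$
Thus each surrogate message can be generated from the past and a fresh $X$, with no other access to $v$. It has a density with respect to counting measure, or Lebesgue measure on the range of the linear map. By Lemma D.7, $\nu_N$ satisfies (P) except with probability $e^{-d/100}$.

**Step 2: the moments.** Fix $B$ with $r\le|B|\le k-r$ and $|B|$ divisible by $r$. For all other $B$, condition (M) holds automatically. The process $m_B^t=\mathbb E_{\nu_t}v_B$ is a $\widetilde{\mathbb P}$-martingale.

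Condition on a past for which $\nu=\nu_{t-1}$ is regular. Apply Lemma D.6 to
$$\psi(z)=\psi_t(y_{<t},\lambda m_{[k]}+z),\qquad \theta=\lambda(\widetilde V_\nu-m_{[k]}),\qquad v\sim\nu.$$
By (13), $\|\ell-1\|_{L^3}^2\le C\lambda^2S\,\Gamma_{k-r}d^{-k}$.

The message $y_t$ has density $\bar\ell=\mathbb E_\nu\ell$ with respect to the law of $\psi(Z)$. Jensen's inequality and (6) give $\|1/\bar\ell\|_{L^3}\le C$. By Bayes' rule,
$$m_B^t-m_B^{t-1}=\mathbb E_\nu[(v_B-m_B)(\ell-1)]\,/\,\bar\ell.$$
Using (11) with Cauchy–Schwarz, and then Hölder's inequality,
$$\widetilde{\mathbb E}\big[\|m_B^t-m_B^{t-1}\|^2\mid y_{<t}\big]\le\frac{C\,\Gamma_{|B|-r}}{d^{|B|}}\,\mathbb E\frac{(\ell-1)^2}{\bar\ell}\le\frac{C\,\Gamma_{|B|-r}}{d^{|B|}}\cdot\frac{\lambda^2S\,\Gamma_{k-r}}{d^k}.$$
After a halt the increments are zero. Summing over $t$ and applying (10) and (9),
$$\widetilde{\mathbb E}\|m_B^N-m_B^0\|^2\le C\varepsilon\,\frac{\Gamma_{|B|-r}\,\Gamma_{k-r}}{\Gamma_{k-2r}}\,d^{-|B|}\le C\varepsilon\,\Gamma_{|B|}\,d^{-|B|}.$$
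Lemma D.4 gives $\|m_B^0\|^2\le(K/4)\Gamma_{|B|}d^{-|B|}$. By Markov's inequality and a union bound over $B$, (M) fails for $\nu_N$ with probability at most $C\varepsilon$. ∎

*Proof of Lemma F.4.* Let $1+\Delta_t$ be the likelihood ratio of $y_t$ under $\mathbb P$ to $y_t$ under $\widetilde{\mathbb P}$, given $v$ and $y_{<t}$. Then $d\mathbb P/d\widetilde{\mathbb P}=\prod_t(1+\Delta_t)$. The $\Delta_t$ are martingale differences under $\widetilde{\mathbb P}$, and they vanish after a halt.

Fix a past with $\nu=\nu_{t-1}$ regular. The true sample is obtained from (14) by shifting $Z''$ by $\theta=\lambda\Sigma^{-1}(V-\widetilde V_\nu)$. For a fixed value $x$ of $X$, the message is a function of $Z''$ to which Lemma D.6 applies. By (12), the corresponding ratio $\ell_x$ satisfies
$$\|\ell_x-1\|_{L^3}^2\le C\lambda^2S\,\Gamma_{k-2r}d^{-k}\qquad\text{for every }x,$$
where $v\sim\nu$.

Revealing $X$ can only increase the $\chi^2$ divergence. Given $v$, the law of $X$ is the same in both experiments, with density $e_{\sqrt bW(v)}$ relative to the standard Gaussian. So, with $x$ standard Gaussian and independent of $v$,
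$$\widetilde{\mathbb E}[\Delta_t^2\mid y_{<t}]\le\mathbb E\big[e_{\sqrt bW(v)}(x)\,(\ell_x-1)^2\big]\le C\lambda^2S\,\Gamma_{k-2r}d^{-k},$$
by Hölder's inequality and (6). By (10), $\widetilde{\mathbb E}\sum_t\Delta_t^2\le\eta:=C\varepsilon$. We may assume $\eta\le1/8$.

With $\widetilde{\mathbb P}$-probability at least $1-2\eta^{1/3}$, we have $|\sum_t\Delta_t|\le\eta^{1/3}$ and $\sum_t\Delta_t^2\le\eta^{2/3}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, on this event $\prod_t(1+\Delta_t)\ge1-2\eta^{1/3}$. The total variation distance equals $\widetilde{\mathbb E}(1-\prod_t(1+\Delta_t))_+$, and so is at most $4\eta^{1/3}$. ∎

*Proof of Proposition F.1.* If $\nu_N$ is regular, then (P) and (M) give, for every unit $u$,
$$\mathbb E_{\nu_N}\langle u,v_i\rangle^2\le(10k+K\Gamma_1)/d\le Cd^{-1/2}.$$
The output is a function of the transcript. Consider the event that $\nu_N$ is regular and $\max_i|\langle\widehat v_i,v_i\rangle|\le\delta$. By Markov's inequality and Lemmas F.3 and F.4, its $\mathbb P$-probability is at least
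$$1-C\varepsilon^{1/3}-e^{-d/100}-C\delta^{-2}d^{-1/2}\ge1-\delta.$$
On this event no halt occurs, so the transcript is that of the original protocol. ∎

## G Proof for the Odd Case

*Proof of Theorem C.1.* For part 2, note that $\Gamma_{k-2}=\sqrt{G_{h-1}G_h}$ and $\Gamma_{k-1}=G_h\le\sqrt d\,\Gamma_{k-2}$. For $S\ge d$, the stated condition therefore implies (10).

For part 1, put $\mathcal C'=d^{k-1}/\sqrt{G_{h-1}G_h}$ and $\vartheta=\sqrt{G_h/G_{h-1}}\in[1,\sqrt d]$. By Lemma D.1, there are optimal matchings $M$ and $M'$, of sizes $h$ and $h-1$, that miss a common mode $j$. Let $i,i'$ be the other two modes missed by $M'$. Each trial guesses $(M,M')$ uniformly, and is right with probability at least $c$.

Replace Phase I by one normalized batch on mode $j$, with pair probes on $M$. With probability at least $c$, its squared signal is at least $c\kappa^2G_h/d^{k-1}\ge cC_1\vartheta$, by (7) with $\mathcal C'$ in place of $\mathcal C_s$. By (5), with probability at least $1/2$ the result then has strength at least $c_0^2\vartheta/d$.

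Declare $j$ pending, and draw pair probes for $M'$. Run Phase II on the pair $\{i,i'\}$, which comes first and so needs no probe, and then on $M'$. In the proof of Lemma E.2, give $j$ the initial weight $\vartheta/d\le d^{-1/2}$, and give $\{i,i'\}$ the weight $1/d$. Then initially
$$\Omega=\frac\vartheta d\cdot\frac1d\cdot\frac{G_{h-1}}{d^{k-3}}=\frac1{\mathcal C'}.$$
The rest of Section E applies unchanged. ∎

## H Proof of Technical Lemmas

*Proof of Lemma D.1.* Since $1\le g_{ij}\le d$, adding or removing a pair gives $G_m\le G_{m+1}\le dG_m$.

Let $M,M'$ be optimal matchings with $|M|>|M'|$. Some component of their symmetric difference is a path with one more edge from $M$ than from $M'$. Exchanging edges along it gives matchings of sizes $|M|-1$ and $|M'|+1$, and preserves the product of the two weights. Sizes $m+1$ and $m-1$ give $G_{m+1}G_{m-1}\le G_m^2$. For sizes $h$ and $h-1$, both new matchings must be optimal, and the smaller one covers only modes covered by $M$. ∎

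*Proof of Lemma D.2.* The rows of $P$ have disjoint supports and norm at most one. Distinct entries of $\bigotimes_i\sigma_i$ are uncorrelated, so $\mathbb E\|Pu\|^2=1/\lceil d_A/p\rceil\ge p/(2d_A)$. Fact I.1, applied to each coordinate, and Minkowski's inequality give $\mathbb E\|Pu\|^4\le9^k(\mathbb E\|Pu\|^2)^2$. The Paley–Zygmund inequality finishes the proof. ∎

*Proof of Lemma D.3.* Rounding changes a batch by a vector of norm at most one. The unrounded error satisfies Assumption 2.1, which gives the first bound in (4). For the second, Fact I.5 and a union bound show that the unrounded error has norm above $4\sqrt p+2x$ with probability at most $5^pe^{-(2\sqrt p+x)^2/2}\le e^{-x^2/2}$.

Now take $x=\beta/4$. Outside the two events in (4), $|\langle Y,u\rangle|\ge|\mu|/2$ and $\|Y\|\le3|\mu|/2+5\sqrt p$. The ratio is at least $\beta/(3\beta+10\sqrt p)$, which gives (5). ∎

*Proof of Lemma D.4.* For $d>k$, the law $\pi$ is unchanged if $O$ is uniform in $O(d)$. So $\mathbb E_\pi v_B$ is the orthogonal projection of $a_B=\bigotimes_{i\in B}a_i$ onto the invariant tensors. By Fact I.4 it vanishes for odd $|B|$.

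For $|B|=2m$, the invariant tensors are spanned by the unit tensors $J_M=\bigotimes_{\{i,j\}\in M}(I/\sqrt d)$, where $M$ ranges over the perfect matchings of $B$. Distinct $J_M$ have inner product in $[0,1/d]$, so for large $d$ their Gram matrix is at least $I/2$. Therefore
$$\|\mathbb E_\pi v_B\|^2\le2\sum_M\langle J_M,a_B\rangle^2=2\sum_M\prod_{\{i,j\}\in M}\frac{\langle a_i,a_j\rangle^2}d\le2\,k!\,G_md^{-2m}.\qquad∎$$

*Proof of Lemma D.5.* Let $F$ be a vector-valued polynomial with mean zero. Put $x=(\mathbb E\|F\|^4)^{1/2}$ and $x'=(10k/d)(\mathbb E\|\nabla F\|^4)^{1/2}$. Applying (P) to each coordinate gives $\mathbb E\|F\|^2\le x'$. Applying it to $\|F\|^2$ then gives $x^2\le x'^2+4xx'$, so $x\le5x'$.

Take $F=\partial_Af-\mathbb E\partial_Af$, which does not depend on $v_i$ for $i\in A$. We obtain
$$\|\partial_Af\|_{L^4}\le\|\mathbb E\partial_Af\|+Cd^{-1/2}\sum_{i\notin A}\|\partial_{A\cup\{i\}}f\|_{L^4}.$$
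Iterate this from $A=\emptyset$ and square. ∎

*Proof of Lemma D.6.* We construct a vector $Z^*$ that is standard Gaussian given $y$, with $(Z,Z^*)$ independent of $\theta$, such that $w=\mathbb E[\|Z-Z^*\|^2\mid y]$ has $\|w\|_{L^2}\le CS$.

- If $\psi$ takes at most $2^S$ values, let $p_y$ be the probability of $y$. The law of $Z$ given $y$ has relative entropy $\log(1/p_y)$, so Fact I.2 gives a coupling with $w\le2\log(1/p_y)$. Moreover, $\mathbb P(\log(1/p_y)>S\log2+x)\le e^{-x}$.
- If $\psi$ is affine, let $\Pi$ project onto its row space, and resample $\Pi Z$ independently. Then $w=\|\Pi Z\|^2+\operatorname{rank}\Pi$.

In both cases $\ell-1=\mathbb E[e_\theta(Z)-e_\theta(Z^*)\mid\theta,y]$. By the bound $|e^x-e^{x'}|\le(e^x+e^{x'})|x-x'|$ and Cauchy–Schwarz, $(\ell-1)^2\le H_1H_2$, where
$$H_1=\mathbb E[(e_\theta(Z)+e_\theta(Z^*))^2\mid\theta,y],\qquad H_2=\mathbb E[\langle\theta,Z-Z^*\rangle^2\mid\theta,y].$$
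By (6), $\|H_1\|_{L^6}\le C(\Lambda')$. By Minkowski's inequality, $(\mathbb E_\theta H_2^2)^{1/2}\le\sigma^2w$, so $\|H_2\|_{L^2}\le CS\sigma^2$. Hölder's inequality gives $\|H_1H_2\|_{L^{3/2}}\le C(\Lambda')S\sigma^2$. ∎

*Proof of Lemma D.7.* Let $\mathbb P_0$ be the law with $X_t=Z_t'$. Put $\bar X=\sum_tX_t$ and $y=(y_1,\dots,y_N)$. Since $\|W(v)\|^2=\binom kr$ is constant, the posterior of $O$ has Haar density proportional to $e^F$, where
$$F(O)=\log\mathbb E_0\big[e^{\sqrt b\langle W(v),\bar X\rangle}\mid y\big].$$

Under $\mathbb P_0(\cdot\mid y)$, the density of $(X_t)$ relative to the standard Gaussian is proportional to $\prod_tq_t(y_t\mid y_{<t},X_t)$. So the $X_t$ are independent. They remain independent after tilting by $e^{\sqrt b\langle W(v),\bar X\rangle}$. Write $\mathbb E^v$ for expectation under this tilted law.

Consider a unit-speed geodesic $\tau\mapsto e^{\tau H}O$, where $H$ is skew-symmetric and $\|H\|=1$. By independence,
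$$F''=\sqrt b\,\mathbb E^v\langle W'',\bar X\rangle+b\sum_t\mathrm{Var}^v\langle W',X_t\rangle. \tag{15}$$

**A uniform bound on $F''$.** We have $\|v_i'\|,\|v_i''\|\le1$. So each of $W,W',W''$ is a sum of at most $4k^2$ rank-one tensors of norm at most one, each lying in one block $A$. Let $\mathcal X$ consist of the $r$-fold products of points from the net in Fact I.5, placed in any one block. Then $|\mathcal X|\le k^25^{2d}$, and $W,W',W''\in K_1\operatorname{conv}\mathcal X$ with $K_1=16k^2$. Define
$$\xi=\max_{x\in\mathcal X}\xi_x,\qquad \xi_x=K_1\sqrt b\,|\langle x,\bar X\rangle|+K_1^2b\sum_t\langle x,X_t\rangle^2.$$
By convexity, $\sqrt b\,|\langle W,\bar X\rangle|\le\xi$, and (15) gives $F''\le2\mathbb E^v\xi$. Jensen's and Hölder's inequalities give
$$e^{\mathbb E^v\xi}\le\frac{\mathbb E_0[e^{2\xi}\mid y]}{\mathbb E_0[e^{-\xi}\mid y]}\le\mathbb E_0[e^{2\xi}\mid y]\,\mathbb E_0[e^{\xi}\mid y]\le\mathbb E_0[e^{3\xi}\mid y].$$
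Hence $F''\le2\log\mathbb E_0[e^{3\xi}\mid y]$, simultaneously for all $O$ and $H$.

**The size of this bound.** Under $\mathbb P_0$, we have $\langle x,\bar X\rangle\sim\mathcal N(0,N)$ and $\sum_t\langle x,X_t\rangle^2\sim\chi_N^2$. Recall that $\mathbb Ee^{u\chi_N^2}\le e^{2uN}$ for $0\le u\le1/4$. If $L\ge1$ and $6LK_1^2b\le1/4$, Cauchy–Schwarz therefore gives $\mathbb E_0e^{3L\xi_x}\le2\exp(15L^2K_1^2Nb)$. Thus
$$\mathbb E_0e^{3\xi}\le\Big(\sum_x\mathbb E_0e^{3L\xi_x}\Big)^{1/L}\le(2|\mathcal X|)^{1/L}\exp(15LK_1^2Nb)\le e^{d/100},$$
on choosing first $L$ large and then $c_1$ small, in terms of $k$.

The event $\{\mathbb E_0[e^{3\xi}\mid y]>e^{d/20}\}$ thus has $\mathbb P_0$-probability at most $e^{-d/25}$. By Cauchy–Schwarz and (6), its probability when the signal is present is at most $(e^{k^2Nb}e^{-d/25})^{1/2}$. This is at most $e^{-d/100}$ once $k^2c_1\le1/50$.

**Conclusion.** Outside that event, $F''\le d/10$. For $d\ge10$ we have $(d-2)/4-d/10\ge d/10$. By Fact I.3, the posterior of $O$ satisfies a Poincaré inequality with constant $10/d$. The map $O\mapsto(Oa_i)_i$ is $\sqrt k$-Lipschitz, so (P) follows. ∎

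## I Auxiliary Facts

**Fact I.1** (Bonami; [OD14, Chapter 9]). A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$.

**Fact I.2** ([Tal96]). Every law $\mu$ on $\mathbb R^n$ has a coupling $(Z,Z^*)$ with $\mathcal N(0,I)$ such that $\mathbb E\|Z-Z^*\|^2\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$.

**Fact I.3** ([BE85]; [AGZ10, Section 4.4 and Appendix F]). On a compact connected Riemannian manifold, suppose $\mathrm{Ric}-\mathrm{Hess}\,F\ge\varrho>0$. Then the law with density proportional to $e^F$ satisfies $\mathrm{Var}f\le\varrho^{-1}\mathbb E\|\nabla f\|^2$. With the Frobenius metric, $SO(d)$ has $\mathrm{Ric}=(d-2)/4$.

**Fact I.4** ([Wey39]). The $O(d)$-invariant tensors of odd order are zero. Those of even order are spanned by products of identity matrices, placed along perfect matchings of the modes.

**Fact I.5** ([Ver18, Section 4.2]). The unit sphere of $\mathbb R^p$ has a $1/2$-net of at most $5^p$ points. Twice the convex hull of such a net contains the unit ball.
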